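# A note about redundancy in influence diagrams with given state spaces

Claude

*Autonomous unpublished manuscript*

The usual criteria for removing informative arcs from an influence diagram look only at its graph. For arcs leaving chance nodes they are complete, provided that the state spaces may be chosen freely. In this note we ask which arcs are redundant when the state spaces are fixed and only the probabilities and the utility are left open. We first observe that a decision with no effect on the utility can carry information to later decisions, so that arcs retained by the criteria may be unnecessary. Then we prove that, for no-forgetting diagrams with one value node, deciding whether a set of informative arcs is redundant is NEXP-complete, where the input size counts the entries of the probability and utility tables. Hardness holds even if all variables are binary, chance nodes have at most two parents, and the arcs in question all leave chance nodes. Hence, unconditionally, no polynomial-time criterion is both sound and complete. In contrast, if every decision is a parent of the value node and every variable has at least two states, the graphical criterion remains complete for arcs leaving chance nodes.

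Key words: Decision theory, Influence diagrams, Value of information, Network coding, Computational complexity

## 1 Introduction

An influence diagram (ID) describes a sequential decision problem by a graph, a state space for each variable, and numerical tables. The table of a decision function grows exponentially with the number of parents of the decision, so it is useful to know which of them can be dropped. Fagiuoli and Zaffalon [7] gave a d-separation criterion for this purpose, and related criteria appear in [8,14,16]. Van Merwijk, Carey and Everitt [12] proved completeness for arcs leaving chance nodes: each such arc that survives the reduction is needed in some model. Partial results for diagrams with forgetting are in [4].

The model constructed in [12] comes with state spaces of its own. An analyst, however, usually knows the state spaces long before the numbers, and the savings reported in [7] are computed for binary variables. It is therefore natural to ask what is redundant once the state spaces are given. We show that more arcs can then be removed, and that recognizing them is NEXP-complete.

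Problems of this complexity are familiar in decentralized control [3], where the hard instance is written into the numerical tables. That is not possible here, because redundancy must hold for all tables. The instance has to be encoded in the graph, and we do this by means of network coding.

Section 2 states the problem, and Section 3 shows how state spaces affect it. Section 4 determines its complexity. Section 5 gives a class of diagrams in which the state spaces make no difference. Section 6 presents an example with an exponential saving, and Section 7 discusses the results. The lemmas are proved in the Appendix.

## 2 A formal description of the problem

We follow the notation of [7]. Let $G=(N,A)$ be a directed acyclic graph with $N=C\cup D\cup\{v\}$. The nodes in $C$ are *chance nodes*, $D=\{D_1,\dots,D_k\}$ is the set of *decisions*, and the *value node* $v$ has no children. We write $\pi(t)$ for the parents of $t$, and $\underline\pi(t)=\pi(t)\cup\{t\}$. We assume the *no-forgetting* property, $\underline\pi(D_i)\subseteq\pi(D_{i+1})$. Arcs entering decisions are *informative*, and the others are *conditioning* arcs.

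Each $t\in C\cup D$ has a variable $X_t$ with a finite state space $\Omega_t$. The numerical part $P$ consists of a table $P[X_t\mid X_{\pi(t)}]$ for each chance node and a real utility $u$ on $\Omega_{\pi(v)}$. A *strategy* $s$ gives a function $d_i:\Omega_{\pi(D_i)}\to\Omega_{D_i}$ for each decision. Its expected value is

$$E_s=\sum_{x}u(x_{\pi(v)})\prod_{t\in C}P[x_t\mid x_{\pi(t)}],\tag{1}$$

where $x$ ranges over the joint states that agree with all the $d_i$. A strategy maximizing (1) is *optimal*.

**Definition 1** *A **frame** is a graph $G$ as above together with its state spaces. Its **size** is the total number of nodes, arcs, states, and entries of the tables in $P$. The tables of the decision functions are not counted.*

**Definition 2** *Let $Z$ be a set of informative arcs. A strategy **avoids** $Z$ if no $d_i$ depends on a parent $t$ with $(t,D_i)\in Z$. The set $Z$ is **redundant** in a frame if, for every $P$, some optimal strategy avoids $Z$.*

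The criterion of [7] proceeds from $i=k$ down to $i=1$. Let $G_i$ be $G$ without the arcs from $\Gamma_{D_l}$ to $D_l$ for all $l>i$. Then $\Gamma_{D_i}$ is the set of those $t\in\pi(D_i)$ that are d-separated from $v$ by $\underline\pi(D_i)\setminus\{t\}$ in $G_i$. By [7, Theorem 7], the arcs from $\Gamma_{D_i}$ to $D_i$, for all $i$ together, form a redundant set in every frame on $G$.

We use d-separation in the following form [16]. Two nodes are d-connected given $W$ if and only if they are joined by an *active walk*, that is, a walk whose colliders lie in $W$ and whose other interior nodes lie outside $W$.

## 3 Redundancy due to the state spaces

In the opening example of [7], all the decisions but the last can be taken arbitrarily, and they are discarded for that reason. We call a decision *idle* if no conditioning arc leaves it. Since an idle decision costs nothing, it can be put to another use.

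Consider one chance node $t$ and two decisions, with arcs

$$t\to D_1,\qquad t\to D_2,\qquad D_1\to D_2,\qquad t\to v,\qquad D_2\to v .$$

The criterion removes $D_1\to D_2$ and retains $t\to D_2$. Nevertheless, the latter arc is redundant exactly when

$$|\Omega_{D_1}|\ge\min\left(|\Omega_t|,|\Omega_{D_2}|\right).$$

If the inequality holds, $D_1$ can announce either the state of $t$ or the best action for $D_2$. If it fails, let $X_t$ be uniform on $|\Omega_{D_1}|+1$ states and reward $D_2$ for naming the state. Then $D_1$ cannot convey enough.

In particular, the arc is redundant when all the variables are binary. Thus the completeness theorem of [12] does not extend to given state spaces. One might hope to repair it by comparing capacities, as in the inequality above. The next section shows that no such repair can be evaluated in polynomial time.

## 4 Complexity of the identification of redundancies

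The lower bound passes through the following coding problem.

**Definition 3** *A **binary multicast network** consists of a set $\Sigma$ of source bits, an ordered list of relays, and a list of receivers. Each relay $\rho$ has a set $I_\rho$ of inputs, which are sources or earlier relays. Each receiver is a set of sources and relays. A **code** assigns to each relay a Boolean function of its inputs. It is a **solution** if, for every receiver, the values of its members determine the values of all the sources.*

The next two results are proved in the Appendix.

**Lemma 4** *Deciding whether a binary multicast network has a solution is NEXP-hard.*

For the upper bound, drop one entry from each conditional distribution. The remaining entries and the utilities form a parameter vector, which ranges over a full-dimensional polyhedron $\Theta$. Each $E_s$ is a multilinear polynomial on $\Theta$ with integer coefficients.

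**Lemma 5** *Given a frame of size $\ell$, one can compute in time $2^{\ell^{O(1)}}$ a list $\mathcal L$ of strategies such that:*

- *(i) at every point of $\Theta$ some member of $\mathcal L$ is optimal;*
- *(ii) every member of $\mathcal L$ is optimal on a non-empty open subset of $\Theta$.*

**Theorem 6** *Deciding whether a set $Z$ of informative arcs is redundant in a frame is NEXP-complete. It remains so if all chance and decision variables are binary, the chance nodes and $v$ have at most two parents, and every arc of $Z$ leaves a chance node.*

**PROOF.** *Membership.* We claim that $Z$ is redundant if and only if for every $s\in\mathcal L$ there is a strategy $s'$ avoiding $Z$ such that $E_{s'}$ and $E_s$ are the same polynomial.

Sufficiency follows from Lemma 5(i). Conversely, let $Z$ be redundant and $s\in\mathcal L$. The product of the polynomials $E_s-E_{s'}$, over all $s'$ avoiding $Z$, vanishes on the open set given by Lemma 5(ii). Hence one factor is the zero polynomial.

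A nondeterministic machine can therefore compute $\mathcal L$, guess one $s'$ for each member, and compare the expansions of (1). All of this takes exponential time.

*Hardness.* Take a network with relays $1,\dots,h$ and receivers $S_1,\dots,S_m$, and add the harmless receiver $S_0=\Sigma$. We use one-time keys, as in the reduction from network coding to index coding [6]. Arithmetic is modulo 2.

The frame has the following binary nodes.

- There is a chance root for each source, and a chance root $\kappa_\rho$, called a *key*, for each relay. Their joint state is written $\xi=(z,\kappa)$. They are observed before all decisions.
- Next come idle decisions $Y_1,\dots,Y_h$.
- For each $l=0,\dots,m$ there is a vector $J_l$ of chance roots, with one bit for each coordinate of $\xi$. These *challenges* are observed after $Y_h$.
- Next come decisions $T_0,\dots,T_m$.
- There are unobserved chance nodes with at most two parents each, wired as a circuit that can test whether $T_l=\langle J_l,\xi\rangle$ for all $l$. The output node is the only parent of $v$.

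All the no-forgetting arcs are present, and the frame has polynomial size.

For a set $S$ of sources and relays, let $S^*$ be obtained by replacing each relay with its key. Let $Z$ contain all the informative arcs leaving chance nodes, except those

- from $I_\rho^*\cup\{\kappa_\rho\}$ to $Y_\rho$, and
- from $S_l^*$ and from the challenges to $T_l$.

Every decision still sees all the earlier decisions. We show that $Z$ is redundant if and only if the network has a solution.

Suppose there is a solution, and let $c_\rho(z)$ be the value it gives to relay $\rho$. Put

$$Y_\rho=\kappa_\rho+c_\rho(z).$$

This avoids $Z$, because the value of each input relay $\rho'$ is available as $Y_{\rho'}+\kappa_{\rho'}$. In the same way $T_l$ obtains the values of the members of $S_l$. From these it obtains $z$, and then every key. It also sees the challenges, so it knows all the observed chance variables.

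Now fix any $P$ and an optimal strategy. This strategy makes each $T_l$ a function of the observed chance variables. Since the $Y_\rho$ are idle, its expected value depends only on those functions. They can be reproduced while avoiding $Z$, so $Z$ is redundant.

Suppose conversely that $Z$ is redundant. Make the roots uniform, let the circuit perform its test, and let the utility be the output bit. The optimal value is 1. Hence some strategy avoiding $Z$ answers every challenge correctly, for every $\xi$. Under this strategy $Y=(Y_1,\dots,Y_h)$ is a function of $\xi$, and

$$\xi\longmapsto\left(Y,\ \xi_{S_l^*}\right)\quad\text{is injective for every }l.\tag{2}$$

Indeed, suppose two states have the same image. Let $J_l$ select a coordinate in which they differ, and set the other challenges to zero. The decisions $T_0,\dots,T_{l-1}$ are then 0 in both states. So $T_l$ has the same information in both, yet it must give different answers.

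By (2) with $l=0$, the map $\kappa\mapsto Y$ is a bijection for each fixed $z$. The prefix $(Y_1,\dots,Y_\rho)$ depends on the keys only through $(\kappa_1,\dots,\kappa_\rho)$. The map between these prefixes is surjective, and hence also a bijection.

Let $c(z)$ be the unique key vector that gives $Y=0$. Consider the decision function of $Y_\rho$, with the earlier decisions equal to 0 and with $I_\rho^*$ set as in $(z,c(z))$. It returns 0 for $\kappa_\rho=c_\rho(z)$. It returns 1 for the other value of $\kappa_\rho$, since the prefix map is injective. Thus $c_\rho(z)$ is determined by the sources in $I_\rho$ and by the values $c_{\rho'}(z)$ of the relays in $I_\rho$. In other words, $c$ is a code.

Finally, all the states $(z,c(z))$ have $Y=0$. By (2), the values that $c$ gives to the members of $S_l$ determine $z$. So $c$ is a solution, and Lemma 4 completes the proof. ∎

**Corollary 7** *Even under the restrictions of Theorem 6, redundancy is in neither NP nor coNP. In particular, no sound and complete criterion runs in polynomial time.*

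**PROOF.** Either membership would give NEXP = NP, contrary to the nondeterministic time hierarchy theorem. ∎

## 5 Graphical identification when decisions have a direct cost

The reduction needs decisions that can send messages for free. We now show that the phenomenon disappears when the utility can depend directly on each decision.

Let $B$ be the subgraph induced by the chance nodes. Put $O_j=\pi(D_j)\cap C$ and $R_j=O_j\setminus\Gamma_{D_j}$. Give the nodes of $B$ the states 0 and 1. For strictly positive tables $p$ on $B$, a function $r$ of the chance parents of $v$, and real numbers $\theta_l$, define

$$g_k=\mathbb E[r\mid X_{O_k}],\qquad g_{l-1}=\mathbb E\left[\max(\theta_l,g_l)\mid X_{O_{l-1}}\right].\tag{3}$$

These are the continuation values of a stopping problem. Stopping at $D_l$ pays $\theta_l$, and never stopping pays $r$. The following lemma is proved in the Appendix.

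**Lemma 8** *If $t\in R_j$, then $p$, $r$ and $\theta_{j+1},\dots,\theta_k$ can be chosen so that $g_j$ depends on $X_t$.*

**Theorem 9** *Consider a frame in which every decision is a parent of $v$ and every chance and decision variable has at least two states. A set $Z$ of informative arcs leaving chance nodes is redundant if and only if $t\in\Gamma_{D_j}$ for every $(t,D_j)\in Z$.*

**PROOF.** Sufficiency is [7, Theorem 7]. For necessity, let $(t,D_j)\in Z$ with $t\in R_j$.

Call two states of each variable 0 and 1. Use the tables of Lemma 8, letting them ignore the decisions and give probability zero to any further states. There are states $o,o'$ of $O_j$ that differ only at $t$ and satisfy $g_j(o)<g_j(o')$. Choose $\theta_j$ strictly between these two values.

Define the utility as follows. Suppose that $D_1,\dots,D_{j-1}$ are all 0 and the remaining decisions lie in $\{0,1\}$. Then the utility is $\theta_l$ for the first $l\ge j$ with $X_{D_l}=0$, and it is $r$ if there is no such $l$. In every other case it is a constant below all these values.

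Every optimal strategy sets $D_1,\dots,D_{j-1}$ to 0 with probability one. At $D_j$, action 0 is then worth $\theta_j$, and action 1 is worth $g_j$ by (3). So the strategy chooses 0 at $o$ and 1 at $o'$. The two corresponding states of $\pi(D_j)$ have positive probability and differ only at $t$. Hence no optimal strategy avoids $Z$. ∎

## 6 Example

The additional redundancy can be substantial. Take a hidden binary node $H$ with binary children $t_1,\dots,t_n$, all observed at the outset. A final binary decision $T$ and the node $H$ are the parents of $v$. Suppose that $T$ is preceded by $2nL$ idle binary decisions, where $L$ is a sufficiently large multiple of $n\log n$.

The criterion discards the idle decisions. It retains every arc $t_i\to T$, because of the path $t_i\leftarrow H\to v$. The resulting decision table has $2^n$ entries.

Assume first that all probabilities are positive. Taking logarithms of the posterior odds shows that some optimal rule has the form

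$$X_T=1\iff w_0+\sum_i w_iX_{t_i}\ge0 .$$

Every such rule can be written with integer weights of $O(n\log n)$ bits [13]. So all the partial sums fit in $L$ bits in two's complement.

Arrange the idle decisions as $n$ ripple-carry adders, the $i$-th of which adds $w_iX_{t_i}$ to the running total. Each sum bit and each carry bit needs only $t_i$, one bit of the previous total, and the preceding carry. The weights are absorbed into the decision functions, so the wiring does not depend on $P$. The decision $T$ reads only the final sign bit.

This wiring attains the optimum for all positive probabilities, and by continuity for every $P$. All the other informative arcs therefore form a redundant set. No decision keeps more than three parents, and the total size of the decision tables falls from $2^n$ to $O(n^2\log n)$.

## 7 Comments

For sets of arcs leaving chance nodes, three situations can now be compared.

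- If redundancy is required for all state spaces, the graphical reduction, with barren nodes removed, is complete [12].
- If the state spaces are given and non-trivial, and every decision is a parent of $v$, it is still complete (Theorem 9).
- If the state spaces are given and idle decisions are allowed, the problem is NEXP-complete, even for binary variables (Theorem 6).

The last two cases are close to each other. Joining the idle decisions of the hard instances to $v$ puts those instances under Theorem 9.

Two questions are not settled here. The first is whether Theorem 9 extends to all diagrams in which every decision is an ancestor of $v$ in the reduced graph. The second is the complexity of testing a single arc, since our lower bound removes many arcs at once.

## 8 Appendix

**Proof of Lemma 4.** NP-hardness results for multicast over small alphabets are given in [9], and binary networks that require non-linear codes in [5]. Making a transmitted linear form depend on an address is an idea used in [10] for an undecidability result. The main step below is to force this dependence, with binary signals only.

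A *dependency quantified formula* has universal bits $x_1,\dots,x_m$, existential bits $e_j$, a set $A_j$ of universal bits for each $e_j$, and a CNF formula $\Phi$. It is true if each $e_j$ can be chosen as a function of $A_j$ so that $\Phi$ holds for all $x$. Deciding truth is NEXP-complete [15].

The sources are $a,b,w,x_1,\dots,x_m$. Let $\Sigma'=\Sigma\setminus\{a\}$, and let $z$ denote the state of $\Sigma'$. Arithmetic is modulo 2. For $\delta\subseteq\Sigma'$, identified with its indicator vector, put

$$\Delta_\delta\psi(z)=\psi(z)+\psi(z+\delta).$$

For each gadget we give the exact condition under which its receivers are satisfied, assuming that those of the earlier gadgets are.

*Sums.* For distinct $p,q\in\Sigma'$, add a relay $[p+q]$ with inputs $p,q$. Add two receivers, consisting of this relay together with $\Sigma\setminus\{p\}$ and with $\Sigma\setminus\{q\}$ respectively. They require the relay to change whenever exactly one input changes. This means that it equals $p+q$ up to a constant.

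*Masked relays.* Let $I$ be a set of sums and members of $\Sigma'$. A masked relay $y$ on $I$ has inputs $I\cup\{a\}$ and comes with the receiver $\Sigma'\cup\{y\}$. This receiver is satisfied exactly when

$$y=a+\psi_y(z)$$

for some function $\psi_y$ of the signals in $I$. We also regard $a$ itself as a masked signal, with $\psi_a=0$.

*Tests.* Let $\delta\subseteq\Sigma'$ be non-empty, and let $M$ be a non-empty set of masked signals. The receiver $\mathrm{test}(\delta,M)$ consists of $M$, the sources in $\Sigma'\setminus\delta$, and the sums $[p+q]$ with $p,q\in\delta$.

The sources and sums in it determine $z$ up to adding $\delta$. States with the same $z$ and different $a$ are distinguished by $M$. The states $(a,z)$ and $(a',z+\delta)$ are confused exactly when $\Delta_\delta\psi_y(z)=a+a'$ for all $y\in M$. So the test is satisfied if and only if

$$\text{for every }z,\text{ the values }\Delta_\delta\psi_y(z),\ y\in M,\text{ are not all equal.}\tag{4}$$

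*Variables and clauses.* Let $I$ be a set of signals chosen among $w$, the $x_i$ and the $[w+x_i]$. A *variable* with scope $I$ is a pair $y,\bar y$ of masked relays on $I\cup\{b\}$, together with $\mathrm{test}(\{b\},\{y,\bar y\})$. Its *value* is

$$\hat y=\Delta_{\{b\}}\psi_y,$$

which is a function of $I$. By (4), the test says that $\Delta_{\{b\}}\psi_{\bar y}=1+\hat y$. Any function $\hat y$ of $I$ can be realized, by taking $\psi_y=\hat y\,b$ and $\psi_{\bar y}=(1+\hat y)\,b$.

A clause is represented by $\mathrm{test}(\{b\},M)$, where $M$ consists of $a$ and the signals $y$ or $\bar y$ of its literals. Since $\psi_a=0$, condition (4) says that the clause holds for every $z$. We can thus impose any CNF formula on the values of the variables.

*Universal bits.* For each $i$, add a masked relay $f_i$ on $\{w,x_i\}$. Add variables $\alpha_i,\beta_i,\gamma_i$ with scopes $\{x_i\}$, $\{w\}$ and $\{[w+x_i]\}$ respectively. Add the receivers

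$$\mathrm{test}(\{b,w\},\{f_i,\alpha_i\}),\quad \mathrm{test}(\{b,x_i\},\{f_i,\beta_i\}),\quad \mathrm{test}(\{b,w,x_i\},\{f_i,\gamma_i\}).$$

Add also four clauses expressing $\hat\alpha_i+\hat\beta_i+\hat\gamma_i=0$.

In each of the three tests, adding $\delta$ flips $b$ and leaves the scope of the variable unchanged. The difference of the variable's function $\psi$ along $\delta$ is therefore its value. Write

$$\psi_{f_i}=c_0+c_1w+c_2x_i+c_3wx_i .$$

By (4), the three tests are equivalent to

$$\hat\alpha_i=1+c_1+c_3x_i,\qquad \hat\beta_i=1+c_2+c_3w,\qquad \hat\gamma_i=1+c_1+c_2+c_3(w+x_i+1).$$

The three values add up to $1+c_3$, so the clauses force $c_3=1$. Hence $\hat\alpha_i=x_i+\varepsilon_i$ for a constant $\varepsilon_i$. Conversely, the whole gadget is satisfied by

$$\psi_{f_i}=w+wx_i,\qquad \hat\alpha_i=x_i,\qquad \hat\beta_i=1+w,\qquad \hat\gamma_i=1+w+x_i .$$

*The formula.* For each $e_j$, add a variable with scope $A_j$. Impose the clauses of $\Phi$, with $\alpha_i$ in place of $x_i$. The network has polynomial size.

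If the formula is true, the choices displayed above and the functions $e_j$ give a solution. Conversely, a solution gives functions $\hat e_j$ of $A_j$ such that $\Phi(x+\varepsilon,\hat e(x))$ holds for all $x$. The functions $x\mapsto\hat e_j(x+\varepsilon)$ have the same scopes and show that the formula is true. ∎

**Proof of Lemma 5.** We use the following result [2, Chapter 13]. For $q$ integer polynomials of degree at most $d$ in $n$ real variables, the realizable sign patterns number at most $(2qd)^{O(n)}$. They can be listed in time polynomial in this bound and in the bit length of the coefficients. We apply it stage by stage, as is done for layered networks in [1].

Let $\sigma$ be a choice of decision functions for $D_{j+1},\dots,D_k$. For a state $x$ of $\pi(D_j)$ and an action $a$, let $Q_\sigma(x,a)$ be the sum of the terms in (1) over the joint states that extend $(x,a)$ and agree with $\sigma$. By no-forgetting, agreement with the earlier decision functions depends only on $x$. Hence an optimal strategy is obtained by backward induction, letting $d_j(x)$ be the first maximizer of $Q_\sigma(x,\cdot)$.

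For a fixed $\sigma$, this $d_j$ is determined by the signs of the polynomials $Q_\sigma(x,a)-Q_\sigma(x,a')$. There are $2^{O(\ell)}$ of them, of degree at most $\ell$, in at most $\ell$ variables. So, as the parameters vary, $\sigma$ has at most $2^{O(\ell^2)}$ extensions, and these can be listed. Starting from the empty $\sigma$, after $k$ stages we obtain a list $\mathcal L'$ of $2^{O(\ell^3)}$ strategies that satisfies (i).

Retain $s\in\mathcal L'$ if, at some interior point of $\Theta$, the polynomial $E_s$ strictly exceeds every $E_{s'}$, $s'\in\mathcal L'$, that is not identical to it. This is decided by listing the sign patterns of the differences together with the inequalities defining $\Theta$.

The retained strategies satisfy (ii). They include an optimal strategy at each interior point where no non-zero difference vanishes. These points are dense in $\Theta$, so (i) follows by continuity. ∎

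The proof of Lemma 8 needs one auxiliary fact.

**Lemma 10** *Let $B$ be a directed acyclic graph on binary variables, let $O$ be a set of its nodes, and let $t\in O$. Let $F$ be an event that depends on $X_{t'}$. Suppose that either $t'=t$, or $t'\notin O$ and $t'$ is d-connected to $t$ given $O\setminus\{t\}$. Then $P[F\mid X_O]$ depends on $X_t$ for a dense set of strictly positive tables.*

**Proof.** It is enough to find states $o,o'$ differing only at $t$, and one choice of tables, for which

$$P[F,o]\,P[o']-P[F,o']\,P[o]\neq0 .$$

These tables need not be positive, since the expression is a polynomial in their entries. Let $U$ be the set of nodes on whose variables $F$ depends.

If $t\in U$, choose a joint state at which flipping $X_t$ changes the truth of $F$. Make $X_t$ uniform, and hold all the other variables at that state.

Otherwise, take a shortest walk from $t$ to $U\setminus O$ that is active given $O\setminus\{t\}$. Let $t^*$ be its end. The walk meets no other node of $U\setminus O$, so it survives the deletion of those nodes.

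By Meek's theorem [11], almost all tables on binary variables make every d-connection a dependence. Hence the remaining graph has positive tables, and states $o,o'$ differing only at $t$, such that

$$P[X_{t^*}=1\mid o]\ne P[X_{t^*}=1\mid o'].$$

Choose a joint state $y$ at which flipping $X_{t^*}$ changes the truth of $F$. By exchanging the names of states in these tables, we may assume that $o$ agrees with $y$ on $O\setminus\{t\}$. Restore the deleted nodes as constants equal to their values in $y$, and let their children ignore them.

Given either $o$ or $o'$, the event $F$ now coincides with one and the same state of $X_{t^*}$. So $P[F\mid o]\ne P[F\mid o']$. ∎

**Proof of Lemma 8.** We first locate a node $t'$ to which Lemma 10 applies. Since $t\in R_j$, there is a walk from $t$ to $v$ in $G_j$ that is active given $\underline\pi(D_j)\setminus\{t\}$. Take a shortest one, so that it does not return to $t$. Let $n$ be its first node outside $C$, and let $t'$ be the preceding node.

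The node $n$ cannot be a decision $D_l$ with $l\le j$. In that case $n$ would be a collider, and the next node would be a non-collider in $\pi(D_j)\setminus\{t\}$. So $n$ is either $v$ or some $D_l$ with $l>j$.

The arc between $t'$ and $n$ points into $n$. Otherwise, following the walk backwards from $n=D_l$, we would reach $t$ or a collider along a directed path. A member of $\underline\pi(D_j)$ would then be a descendant of $D_l$, contrary to the acyclicity of $G$.

Consequently, $t'$ is a parent of $v$ or belongs to $R_l$ for some $l>j$. Moreover, either $t'=t$, or $t'\notin O_j$ and $t'$ is d-connected to $t$ in $B$ given $O_j\setminus\{t\}$.

We now use downward induction on $j$. If $t'$ is a parent of $v$, take $r=X_{t'}$ and make all the $\theta_l$ negative. Then $g_j=P[X_{t'}=1\mid X_{O_j}]$, and Lemma 10 applies. This is the only possible case when $j=k$.

Otherwise $t'\in R_l$ with $l>j$. By induction, choose $p$, $r$ and $\theta_{l+1},\dots,\theta_k$ so that $g_l$ depends on $X_{t'}$. Choose $\theta_l$, different from every value of $g_l$, so that the event $F=\{g_l<\theta_l\}$ depends on $X_{t'}$. Take $\theta_i<\theta_l-1$ for $j<i<l$. Then (3) gives

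$$g_j=\mathbb E\left[\max(\theta_l,g_l)\mid X_{O_j}\right].$$

Since $g_l$ is continuous in $p$, a small change of $p$ leaves $F$ unchanged. By Lemma 10, such a change can ensure that $P[F\mid o]\ne P[F\mid o']$ for two states $o,o'$ differing only at $t$.

The derivative of $g_j(o)-g_j(o')$ with respect to $\theta_l$ is $P[F\mid o]-P[F\mid o']$, which is not zero. After a small change of $\theta_l$, if necessary, we have $g_j(o)\neq g_j(o')$. ∎
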